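# Online Tenant-Grained Scheduling With at Most $k$ Tenants per Server: Tight Bounds for Divisible Multi-Resource Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cloud provider can trade isolation for utilization by allowing at most $k$ tenants on each server. We ask how hard it is to respect this cap online. In our model, servers are identical and have $d$ resources, each tenant's demand is divisible in fixed proportions, tenants do not depart, and the number of servers is minimized. We prove that the optimal competitive ratio, deterministic or randomized, is
$$\Theta\Big(\min\Big\{k,\ \frac{\log\bar\sigma}{\log\log\bar\sigma}\Big\}\Big),\qquad \bar\sigma=\max\{d/k,16\}.$$
Strict caps and loose caps therefore admit constant ratios, while intermediate caps do not. We also compare with the uncapped optimum. Apart from an unavoidable additive term $m/k$ for $m$ tenants, the cap costs a worst-case factor of $(1+o(1))d/k$ as $d/k\to\infty$, online as well as offline. For $k\ge d$, it costs at most $e+O((d/k)^{1/3})$, with an additive term $m/k+O(1)$. The last bound follows from an online sparsification theorem: any feasible fractional schedule on $n$ servers can be tracked within load error $\epsilon$ using $m+O(nd/\epsilon^2)$ tenant–server pairs. This is optimal for deterministic algorithms that stay within the support of that schedule.

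**Index Terms**—Cloud computing, tenant isolation, vector packing, online algorithm, competitive ratio

## 1 Introduction

Tenants that share a server can observe and attack one another [2]. Tu, Zhao, Xu and Fang [1] therefore merge the requests of a tenant into one *tenant-grained request* and give it servers of its own. Since exclusive servers may be underused, they also simulate a relaxation with a limit on the number of tenants per server, which they call MNT [1, Section 5.2.4]. We write $k$ for this cap. Their study of the cap is experimental, and it leaves two questions.

The first question is the *price of the cap*. A tenant that exhausts the processors of a server may leave its memory and bandwidth idle. With $d$ resources, how large must $k$ be before an online scheduler can match fine-grained scheduling?

The second question is the *price of not knowing the future*. Suppose that the offline optimum must obey the same cap. For $k=1$, the online scheduler loses nothing. For $k=\infty$, it loses at most a factor of $e$ [3]. It is tempting to expect a constant for every $k$ in between. We show that this expectation is false.

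Earlier results give partial answers. Cutting demands into small parts and applying the algorithm of Im et al. [5] yields a ratio of $O(\log d/\log\log d)$. The small-vector algorithm of [3] yields a constant ratio once $k$ is of order $d\log d$. In both cases, the size of the parts shrinks with $d$. Our algorithms instead choose each size from the current state of the server, which removes these logarithmic losses wherever they can be removed. The known superconstant lower bounds [5], [6] concern indivisible jobs and do not apply here.

To the best of our knowledge, the cap has not been analyzed for divisible demands with several resources. For identical servers and permanent tenants, our contributions are as follows.

1) We give a deterministic algorithm with competitive ratio $O(\min\{k,\log\bar\sigma/\log\log\bar\sigma\})$, where $\bar\sigma=\max\{d/k,16\}$ (Theorem 6).
2) We prove a matching lower bound for all $d$ and $k$. It holds for randomized algorithms and for arbitrarily large tenants (Theorem 11).
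3) Relative to the uncapped optimum, and up to an additive $m/k+O(1)$, we achieve the factor $(1+o(1))d/k$ as $d/k\to\infty$ (Theorem 7). For $k\ge d$ we achieve $e+O((d/k)^{1/3})$ (Theorem 14). A cap of order $d$ is thus necessary and sufficient for a constant factor.
4) We show that $m+O(nd/\epsilon^2)$ tenant–server pairs suffice to track any online fractional schedule within error $\epsilon$, even on heterogeneous servers. Deterministic algorithms that stay within its support cannot do better (Theorems 12 and 13).

Section 2 defines the problem. Sections 3 and 4 give the upper and lower bounds on the competitive ratio. Section 5 treats sparsification and large caps. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 A Motivation Example

Consider three resources and three tenants with demands $(100,0,0)$, $(0,100,0)$ and $(0,0,100)$, measured in server capacities. With $k=3$, they fit on 100 servers. With $k=2$, they need 150 servers, 50 for each pair of tenants. With $k=1$, they need 300.

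This loss does not come from rounding, and it persists however large the tenants are. Avoiding it requires grouping tenants with complementary demands. An online scheduler must form these groups before it knows which tenants will follow.

### 2.2 System Model

*Server Model:* There is an unlimited supply of servers. Each has capacity 1 in each of $d$ resources and may serve at most $k$ tenants.

*Tenant Model:* Tenants $t=1,\dots,m$ arrive one at a time and stay. Tenant $t$ has a nonzero demand $v_t\in\mathbb R_{\ge0}^d$, which may exceed one server. As in [1], traffic is split without changing its resource mix, so a share $x$ of tenant $t$ consumes $xv_t$. We allow arbitrary real shares and call a positive share on one server a *piece*.

Table 1 lists the notation. The symbol $\log$ denotes the base-2 logarithm.

**TABLE 1. Key Notations**

| Symbol | Description |
|---|---|
| $s_t$ | the size $\max_j v_{tj}$ of tenant $t$ |
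| $V_t$ | the largest coordinate of $v_1+\dots+v_t$ |
| $V$ | the final value $V_m$ |
| $\sigma,\ \bar\sigma$ | $d/k$ and $\max\{d/k,16\}$ |
| $\Lambda$ | $\log\bar\sigma/\log\log\bar\sigma$ |

### 2.3 Definition of Capped Tenant Scheduling

Let $x_{ti}\ge0$ be the share of tenant $t$ on server $i$. The Capped Tenant Scheduling (CTS) problem is to minimize the number of nonempty servers subject to
$$\begin{cases}\sum_i x_{ti}=1,&\forall t\\ \sum_t x_{ti}v_{tj}\le1,&\forall i,j\\ |\{t:x_{ti}>0\}|\le k,&\forall i.\end{cases}\tag{1}$$
We denote the optimum by $OPT_k$. Spreading every tenant evenly shows that $OPT_\infty=\lceil V\rceil$. An online algorithm fixes all shares of a tenant when it arrives, and $ALG$ denotes the number of servers it uses.

**Definition 1.** *An online algorithm is $R$-competitive if $\mathbb E[ALG]\le R\cdot OPT_k+b$ for every fixed input. The term $b$ may depend on $d$, $k$ and $m$, but not on the demands.*

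Our upper bound on the ratio has $b=0$, and our lower bound allows any such $b$.

**Lemma 1.** *We have $OPT_k\ge\lceil V\rceil$, $\ OPT_k\ge\frac1k\sum_t\lceil s_t\rceil$, and $\sum_t s_t\le dV$.*

*Proof.* The first inequality follows from the capacities. Tenant $t$ needs at least $\lceil s_t\rceil$ pieces, which gives the second. Finally, $\sum_t s_t\le\sum_j\sum_t v_{tj}\le dV$. □

The offline price of the cap follows from a standard argument with basic solutions. We record it as a benchmark.

**Lemma 2.** *Every input satisfies $OPT_k\le\max\{1,\sigma\}V+m$. There are inputs with $m=d$ and arbitrarily large $V$ such that $OPT_k\ge\max\{1,\sigma\}V$.*

*Proof.* The polytope $P=\{y\in\mathbb R^m_{\ge0}:\sum_t y_tv_{tj}\le1\ \forall j\}$ contains $\mathbf 1/V$, and its vertices have at most $d$ nonzero entries. Hence $\mathbf 1$ is a nonnegative combination of such vertices with total weight $V$.

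If $k<d$, arrange the support of a vertex on a cycle of $d$ places, some possibly empty. The vertex is $1/k$ times the sum of its restrictions to the $d$ arcs of length $k$. In either case, $\mathbf 1$ is a combination of points of $P$ with at most $k$ nonzero entries, with total weight at most $\max\{1,\sigma\}V$.

A basic solution of minimum total weight uses at most $m$ of these points. For a point $y$ of weight $\lambda$, we open $\lceil\lambda\rceil$ servers, each with shares $\lambda y/\lceil\lambda\rceil$. This proves the upper bound. For the lower bound, take $V$ times each of the $d$ unit vectors and apply Lemma 1. □

## 3 Online Algorithm Description

### 3.1 Algorithm Description

We present a barrier-based tenant scheduling algorithm, called BTS. It adapts the moving barrier of Batson, Spielman and Srivastava [10]. Its parameters are $p\ge1$ and $\rho,\eta\in(0,1)$, from which we define
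$$\gamma=(1-\rho)^{-p}-1,\qquad \kappa=\frac{\gamma}{p\rho},\qquad c=\max\Big\{4\kappa,\frac2\rho\Big\}.\tag{2}$$
Convexity gives $\kappa\ge1$, so $c\ge4$.

Tenant $t$ belongs to *phase* $\ell$ if $\ell\ge0$ is the least integer with $V_t\le2^\ell$. Each phase has its own pool of $M$ *positions*, where $M$ is the least even integer that is at least $c2^\ell/\eta$. A position acts as a server without a cap. Its first $k$ pieces go to one real server, its next $k$ pieces go to another, and so on.

For each position $i$ and resource $j$, BTS keeps a *gap* $z_{ij}$, which is the capacity released so far but not yet used. An arriving tenant first releases a little more capacity everywhere. It then takes at most a fraction $\rho$ of the gaps at the cheapest positions.

**Algorithm 1. BTS: Scheduling a Tenant With Demand $v$**

1. **Step 1: Raising the Barrier**
2. If the tenant starts a phase, create the pool and set every $z_{ij}=1-\eta$.
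3. Set $z_{ij}\leftarrow z_{ij}+cv_j/M$ for all $i,j$.
4. **Step 2: Pricing the Positions**
5. Compute the price $h_i=\sum_j p\,v_jz_{ij}^{-p-1}$ and the quota $\theta_i=\rho\min_{j:v_j>0}z_{ij}/v_j$ of each position.
6. **Step 3: Allocating Shares**
7. Visit the positions in nondecreasing order of price. Give position $i$ the share $x_i=\min\{\theta_i,\text{unassigned share}\}$, and set $z_{ij}\leftarrow z_{ij}-x_iv_j$ for all $j$.

### 3.2 Performance Analysis of BTS

**Lemma 3.** *BTS satisfies Eq. (1), and each tenant uses only the first $M/2$ positions in its price order.*

*Proof.* Step 3 multiplies each gap by at least $1-\rho$, so gaps stay positive. After Step 1 we therefore have $z_{ij}\ge cv_j/M$, and thus $\theta_i\ge\rho c/M\ge2/M$. The first $M/2$ positions can take the whole tenant.

Let $X_{ij}$ be the load of position $i$ in resource $j$. The demand of the phase is at most $2^\ell$ in each resource, so
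$$0<z_{ij}\le1-\eta+c2^\ell/M-X_{ij}\le1-X_{ij}.$$
Hence no position is overloaded, and neither is any of its servers. The cap holds by construction. □

Let $\Phi=\sum_{i,j}z_{ij}^{-p}$. The *cost* of a piece is the increase in $\Phi$ that it causes in Step 3.

**Lemma 4.** *The pieces of a phase have total cost at most $Md(1-\eta)^{-p}$.*

*Proof.* Fix a tenant and let $H=\sum_ih_i$. Since $z^{-p}$ is convex and prices are computed after Step 1, that step decreases $\Phi$ by at least $cH/M$.

For $0\le r\le\rho$, convexity also gives $(1-r)^{-p}-1\le r\gamma/\rho=\kappa pr$. Applying this with $r=x_iv_j/z_{ij}$ shows that the piece at position $i$ costs at most $\kappa x_ih_i$. By Lemma 3, every position used has $h_i\le2H/M$. The pieces of the tenant thus cost at most $2\kappa H/M\le cH/(2M)$ in total.

Consequently, each tenant decreases $\Phi$ overall by at least the cost of its pieces. The lemma follows because $\Phi$ starts at $Md(1-\eta)^{-p}$ and stays positive. □

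**Lemma 5.** *For every $\tau\in(0,1)$, BTS satisfies*
$$ALG\le\frac1k\sum_t\Big\lceil\frac{s_t}{\rho\tau}\Big\rceil+\frac{6c}{\eta}\Big[1+\frac\sigma\gamma\Big(\frac{\tau}{1-\eta}\Big)^p\Big]\lceil V\rceil.\tag{3}$$

*Proof.* Call a piece *full* if $x_i=\theta_i$. Each tenant has at most one piece that is not full. For a full piece, fix a resource $j$ with $x_iv_j=\rho z_{ij}$, where the gap is taken just before the piece is placed. Call the piece *thin* if $z_{ij}<\tau$, and *thick* otherwise.

A thick piece of tenant $t$ has share at least $\rho\tau/s_t$. If the tenant also has a piece that is not full, its thick shares sum to less than 1. Hence it has at most $\lceil s_t/(\rho\tau)\rceil$ pieces that are not thin.

A thin piece costs at least $\gamma\tau^{-p}$. By Lemma 4, a phase has at most $\frac{Md}{\gamma}(\frac{\tau}{1-\eta})^p$ thin pieces.

A position with $N$ pieces uses at most $1+N/k$ servers, so it remains to count positions. Since $c/\eta\ge4$, phase $\ell$ has $M\le\frac32c2^\ell/\eta$. The last phase has $2^\ell\le2\lceil V\rceil$. All pools together thus contain at most $6c\lceil V\rceil/\eta$ positions, and Eq. (3) follows. □

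**Theorem 6.** *For all $d$ and $k$, some deterministic online algorithm for CTS satisfies $ALG\le\min\{k,200\Lambda\}\cdot OPT_k$.*

*Proof.* Giving each tenant $\lceil s_t\rceil$ servers of its own achieves the factor $k$ by Lemma 1.

For the other factor, take
$$p=\log\bar\sigma\ge4,\qquad \rho=1-p^{-1/p},\qquad \eta=\tfrac12,\qquad \tau=\tfrac14.$$
Then $\gamma=p-1\ge3$, $\kappa\le1/\rho$, and $c\le4/\rho$. Since $\sigma2^{-p}\le1$, the bracket in Eq. (3) is at most $4/3$. Moreover, $\lceil4s_t/\rho\rceil\le(5/\rho)\lceil s_t\rceil$. Lemma 1 now gives
$$ALG\le\frac{5+64}{\rho}\,OPT_k.$$
Finally, $1-e^{-u}\ge u/2$ for $u\in[0,1]$. Hence $1/\rho\le2p/\ln p=2\Lambda/\ln2$, and $138/\ln2<200$. We run whichever algorithm has the smaller factor. □

**Theorem 7.** *For every $\epsilon\in(0,1/2]$, there are parameters for BTS and a constant $C_\epsilon$, all depending only on $\epsilon$, such that*
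$$ALG\le\big((1+32\epsilon)\sigma+C_\epsilon\big)\lceil V\rceil+m/k.$$

*Proof.* Take $\rho=1-\epsilon$, $\eta=\epsilon$, $\tau=(1-\epsilon)^2$, and $p=\frac2\epsilon\ln\frac1\epsilon\ge4\ln2$. Then $c=4\kappa$ and $c/\gamma=4/(p\rho)\le3$. Since $(1-\epsilon)^p\le\epsilon^2$, the second term of Eq. (3) is at most $(6c/\epsilon+18\epsilon\sigma)\lceil V\rceil$.

By Lemma 1, the first term is at most $m/k+(1-\epsilon)^{-3}\sigma V$. Convexity gives $(1-\epsilon)^{-3}\le1+14\epsilon$ on $[0,1/2]$. We set $C_\epsilon=6c/\epsilon$. □

*Approximation factor:* Let $\epsilon$ tend to zero slowly as $\sigma$ grows. Theorem 7 then gives the factor $(1+o(1))d/k$ over the uncapped optimum. By Lemma 2, even an offline scheduler cannot improve the leading term. The term $m/k$ is also necessary, since every schedule uses at least that many servers.

## 4 Lower Bound for Online Algorithms

### 4.1 Instance Construction

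Each tenant in our instance could belong to either of two classes of mutually compatible tenants. A coin selects its class only after it has been scheduled. Hidden random classes come from online coloring [12], and resources indexed by small subsets come from [13], [5]. To handle divisible demands, we choose the pairs of classes from a locally sparse graph.

**Lemma 8.** *For each integer $q\ge1$, there is a loopless multigraph $G$ with $N=22q^3$ vertices and $Nq$ edges that has the following property. For any nonnegative edge weights $w$, at most $q$ of which are positive,*
$$\sum_f w_f\le2\sum_u\max_{f\ni u}w_f.\tag{4}$$
*Here $f$ ranges over edges, $u$ ranges over vertices, and an empty maximum is 0.*

*Proof.* Choose the edges independently and uniformly among pairs of vertices. For $1\le s\le2q$, the probability that some $s$ vertices span at least $2s$ edges is at most
$$\binom Ns\binom{Nq}{2s}\Big(\frac sN\Big)^{4s}\le\Big(\frac{e^3q^2s}{4N}\Big)^s\le\Big(\frac{e^3}{44}\Big)^s<2^{-s}.$$
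These probabilities sum to less than 1, so some $G$ has no such vertex set.

For any $a>0$, the edges of weight at least $a$ touch at most $2q$ vertices. Their number is therefore at most twice the number of vertices they touch. Integrating over $a$ gives Eq. (4). □

Fix an integer $q$ with
$$1\le q\le k,\qquad(22q^4)^q\le d/k.\tag{5}$$
Let $W$ be any positive integer, and take $\nu=\lfloor k/q\rfloor$ disjoint copies of $G$.

*Resources:* There is one resource for each nonempty set $F$ of at most $q$ edges from a single copy. This requires at most $\nu(Nq)^q\le d$ resources. Any remaining resources are unused.

*Tenants:* Each edge is a tenant, and the edges arrive in a fixed order. Each edge independently picks one of its two endpoints uniformly as its *head*. Tenant $f$ demands $W$ units of resource $F$ if $f\in F$ and no earlier edge of $F$ has its head in $f$. Otherwise it demands none of $F$.

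Every tenant has size $W$, because of the resource $\{f\}$. The demand of $f$ depends only on the heads of *earlier* edges.

### 4.2 Analysis of the Instance

**Lemma 9.** *For every choice of heads, $OPT_k\le2NW$.*

*Proof.* Two edges with the same head use disjoint resources. Indeed, if both lie in $F$, the later one demands none of $F$.

Divide the edges with each given head into as few groups of at most $q$ edges as possible. One copy yields at most $N+Nq/q=2N$ groups. Number the groups within each copy and merge equally numbered groups across copies. A merged group has at most $\nu q\le k$ tenants, and they use disjoint resources. It therefore fits on $W$ servers. □

Now fix a deterministic online algorithm, and label its servers in order of first use. For each server and each copy of $G$, list the tenants of that copy on that server in arrival order. Cut the list into consecutive *blocks* of $q$ tenants, the last of which may be shorter. The *weight* of tenant $f$ on server $i$ is $Wx_{fi}$.

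**Lemma 10.** *Fix a server, a copy and a block number, and let $B$ be the resulting block, which is random and possibly empty. Its expected total weight is at most $16\Pr[B\ne\emptyset]$.*

*Proof.* Let $w_f$ be the weight of $f$ on the server if $f\in B$, and 0 otherwise. The value $w_f$ is determined by the heads of the edges before $f$. For each vertex $u$, define
$$P_u=\max_{f\ni u}w_f,\qquad Q_u=\max_{f\text{ has head }u}w_f.$$

We first show that $\mathbb E[Q_u]\ge\frac12\mathbb E[P_u]$. Follow the two running maxima $P\ge Q$ as the edges arrive. An edge $f\ni u$ increases $P$ by $(w_f-P)^+$. Given all earlier heads, its head is $u$ with probability $1/2$. In that case it increases $Q$ by $(w_f-Q)^+\ge(w_f-P)^+$. Summing over the edges proves the claim.

We next show that $\sum_uQ_u\le4$ for every choice of heads. Assume that this sum is positive. For each $u$ with $Q_u>0$, select an edge with head $u$ and weight $Q_u$. Mark each vertex independently with probability $1/2$. Keep the selected edges whose head is marked and whose other endpoint is not. Each is kept with probability $1/4$, so some marking keeps a set $F\subseteq B$ of weight at least $\frac14\sum_uQ_u$.

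The heads in $F$ are distinct and marked, while the other endpoints are unmarked. No edge of $F$ therefore contains the head of another, and every edge of $F$ demands $W$ units of resource $F$. The weight of $F$ is thus a load on the server, so it is at most 1. This proves the second claim.

The sum $\sum_uQ_u$ vanishes when $B$ is empty. Together with Eq. (4), the two claims give
$$\mathbb E\sum_fw_f\le2\,\mathbb E\sum_uP_u\le4\,\mathbb E\sum_uQ_u\le16\Pr[B\ne\emptyset].\qquad\square$$

**Theorem 11.** *For all $d$ and $k$, every randomized online algorithm for CTS has competitive ratio at least $\min\{k,\Lambda\}/768$. This remains true if all tenants are required to exceed any prescribed size.*

*Proof.* Consider first a deterministic algorithm and any $q$ satisfying Eq. (5). All blocks together have weight $\nu NqW$. A nonempty server has at most $\nu+k/q\le3\nu$ nonempty blocks. Summing Lemma 10 over all blocks yields
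$$\nu NqW\le48\nu\,\mathbb E[ALG].$$

For a randomized algorithm, we also average over its random bits. Some fixed choice of heads then has $\mathbb E[ALG]\ge NqW/48$, while $OPT_k\le2NW$. Letting $W\to\infty$ leaves $d$, $k$ and $m$ unchanged, so the ratio is at least $q/96$.

It remains to choose $q$. If $\Lambda<4$, the theorem follows from the trivial bound 1. Otherwise $\bar\sigma=\sigma$. Put $p=\log\sigma$ and $q=\min\{k,\lfloor\Lambda/4\rfloor\}$. Then $q\le p/8$, so $22q^4\le p^4$ and
$$q\log(22q^4)\le4q\log p\le p.$$
Thus Eq. (5) holds, and $q\ge\min\{k,\Lambda\}/8$. □

By Theorems 6 and 11, the optimal ratio is $\Theta(\min\{k,\Lambda\})$. It is bounded exactly when $\min\{k,d/k\}$ is bounded. It has its largest order, $\log d/\log\log d$, throughout the range $\log d/\log\log d\le k\le d^{0.99}$.

## 5 Online Sparsification for Large Caps

### 5.1 Problem Definition

When $k$ is much larger than $d$, we want to lose almost nothing against a fine-grained scheduler. We do so by tracking its loads with few pieces.

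Here the demand $v_{ti}\in\mathbb R^d_{\ge0}$ may depend on the server $i$, so heterogeneous capacities are allowed. Each tenant arrives with *reference shares* $y_{ti}\ge0$ that sum to 1. The reference schedule uses $n$ servers in total, and its loads $Y_{ij}=\sum_ty_{ti}v_{tij}$ never exceed 1.

**Definition 2.** *An online algorithm $\epsilon$-tracks the reference if it chooses shares $x_{ti}\ge0$ with $\sum_ix_{ti}=1$ such that two conditions hold. First, $x_{ti}=0$ whenever $y_{ti}=0$. Second, its loads $X_{ij}=\sum_tx_{ti}v_{tij}$ satisfy $|X_{ij}-Y_{ij}|\le\epsilon$ after every arrival.*

### 5.2 Algorithm Description

The online sparsification algorithm, called OSP, uses $\alpha=\epsilon/2$, $\delta=\alpha/9$, and two gaps for each server and resource:
$$z_{ij}^\pm=\alpha(1+Y_{ij})\mp(X_{ij}-Y_{ij}).$$
It does not need to know $n$ or $m$. We omit the tenant index below.

**Algorithm 2. OSP: Scheduling a Tenant With Reference Shares $y$**

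1. **Step 1: Pricing the Servers With $y_i>0$**
2. From the current gaps, compute $a_{ij}^\pm=v_{ij}/z_{ij}^\pm$, $\ g_i=\sum_j(a_{ij}^++a_{ij}^-)$, and $h_i=\sum_j(a_{ij}^+-a_{ij}^-)$.
3. Set the price $\pi_i=h_i+\frac34\alpha g_i$ and the quota $\theta_i=\delta/\max_{j,\pm}a_{ij}^\pm$. The quota is infinite if $v_i=0$.
4. **Step 2: Allocating Shares**
5. If $y_i\ge\theta_i$, call server $i$ *heavy* and set $x_i=y_i$.
6. Call the other priced servers *light*. Redistribute their total reference share among them in nondecreasing order of price, filling each to its quota before using the next.

### 5.3 Performance Analysis of OSP

**Theorem 12.** *For $\epsilon\in(0,1]$, OSP $\epsilon$-tracks every reference schedule with at most $m+100nd/\epsilon^2$ pieces.*

*Proof.* The gaps start at $\alpha$. Assume that they are positive before an arrival. On light servers, the reference shares respect the quotas. Line 6 can therefore be completed, and its greedy order gives
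$$\sum_{i\text{ light}}(y_i-x_i)\pi_i\ge0.\tag{6}$$
The arrival multiplies $z_{ij}^\pm$ by $1+r_{ij}^\pm$, where $r_{ij}^\pm=(\alpha y_i\mp(x_i-y_i))a_{ij}^\pm$. We study the potential
$$\Psi=\sum_{i,j}\ln\big(z_{ij}^+z_{ij}^-/\alpha^2\big).$$

On a heavy server, all $r_{ij}^\pm$ are nonnegative and one of them is at least $\alpha\delta$. This server adds at least $\ln(1+\alpha\delta)\ge\alpha\delta/2$ to $\Psi$.

On a light server, $x_i$ and $y_i$ lie in $[0,\theta_i]$. Hence $|r_{ij}^\pm|\le\frac32\delta\le\frac1{12}$, and the gaps stay positive. We also have $|r_{ij}^\pm|\le\frac32(x_i+y_i)a_{ij}^\pm$. Multiplying these bounds gives $(r_{ij}^\pm)^2\le\frac\alpha4(x_i+y_i)a_{ij}^\pm$. Since $\ln(1+r)\ge r-r^2$ for $|r|\le\frac12$, this server adds at least
$$\alpha y_ig_i-(x_i-y_i)h_i-\frac\alpha4(x_i+y_i)g_i=(y_i-x_i)\pi_i+\frac\alpha2x_ig_i.$$
A light server filled to its quota has $x_ig_i\ge\delta$.

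By Eq. (6), $\Psi$ thus grows by at least $\alpha\delta/2=\epsilon^2/72$ for every piece that is heavy or fills a quota. Each tenant has at most one other piece.

Initially $\Psi=0$. Since $z_{ij}^+z_{ij}^-\le\alpha^2(1+Y_{ij})^2\le4\alpha^2$, we always have $\Psi\le nd\ln4$. The count follows from $72\ln4<100$. Finally, positivity of both gaps gives $|X_{ij}-Y_{ij}|<\alpha(1+Y_{ij})\le\epsilon$. □

The next proof is a balancing game of the kind used in [14], [15].

**Theorem 13.** *Let $n,d\ge2$ and $0<\epsilon\le1/5$. Every deterministic $\epsilon$-tracking algorithm uses at least $m+nd/(864\epsilon^2)$ pieces on some input with at most $n$ identical servers.*

*Proof.* Let $T=\lfloor1/(24\epsilon^2)\rfloor\ge1/(48\epsilon^2)$. Fix two servers and two resources. Let $S$ and $D$ be the sum and the difference of the two errors $X_{ij}-Y_{ij}$ on the first server. Both start at 0, and tracking implies $|S|,|D|\le2\epsilon$.

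Present $T$ tenants, each with reference share $1/2$ on both servers. The next tenant's demand in the two resources is
$$\frac1T\Big(1+\frac S{2\epsilon},\ 1-\frac S{2\epsilon}\Big).$$
These demands are nonnegative, and the reference loads stay at most 1.

Suppose that the first server receives the share $(1+\xi)/2$. Then $S$ changes by $\xi/T$ and $D$ changes by $\xi S/(2\epsilon T)$. Hence $S^2-4\epsilon D$ grows by exactly $\xi^2/T^2$. This quantity never exceeds $12\epsilon^2$. An unsplit tenant has $|\xi|=1$, so at most $12\epsilon^2T^2\le T/2$ tenants are unsplit.

Pair up the servers and the resources, and repeat the game for all $\lfloor n/2\rfloor\lfloor d/2\rfloor\ge nd/9$ combinations. Different games affect different loads. In total, at least $ndT/18\ge nd/(864\epsilon^2)$ tenants are split. □

We now return to CTS.

**Theorem 14.** *Let $k\ge d$. Suppose that an online algorithm without a cap always uses at most $RV+b$ servers, where $R\ge1$ and $b\ge0$. Then some online algorithm with cap $k$ satisfies*
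$$ALG\le(1+201\sigma^{1/3})RV+101b+m/k.$$
*A deterministic algorithm attains this bound with $R=e$ and $b=1$. If every tenant has $s_t\ge1$, that algorithm uses at most $(1+202\sigma^{1/3})eV+101$ servers.*

*Proof.* Put $\epsilon=\sigma^{1/3}\le1$. Run the given algorithm on the inflated demands $(1+\epsilon)v_t$, and track it with OSP. The reference uses $n\le(1+\epsilon)RV+b$ servers. Our inflated loads are at most $1+\epsilon$, so the true loads are at most 1.

Treat these $n$ servers as positions, as in Section 3.1. By Theorem 12,
$$ALG\le n+\frac{m+100nd/\epsilon^2}{k}=(1+100\epsilon)n+\frac mk.$$
The first claim follows from $(1+100\epsilon)(1+\epsilon)\le1+201\epsilon$.

The uncapped ratio $e$ is due to Azar et al. [3], and we include a short derivation. Spread tenant $t$ over the interval $[V_t,eV_t]$ with density $1/u$ at the point $u$, and let server $i$ take the part in $(i-1,i]$. The tenants with $V_t\le u$ demand at most $u$ of each resource in total. The load density is therefore at most 1 everywhere, and at most $eV+1$ servers are used.

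If all $s_t\ge1$, then $m/k\le\sigma V\le\epsilon V$ by Lemma 1. This gives the last claim. □

The constant $e$ cannot be lowered for large $d$, even without a cap [4].

### 5.4 Discussion

*Scheduling Overhead:* The servers in Theorem 12 may stand for the racks of [1], with server count, bandwidth and power as the three resources. Any feasible online fractional rack schedule can then be tracked with $m+300n/\epsilon^2$ tenant–rack pairs, however many individual requests the tenants contain. The shares remain fractional, so this does not produce whole numbers of servers per rack.

*Scope:* Our CTS bounds do not cover departures or rack-level constraints, and we have not optimized their constants. The growth of the competitive ratio appears only for large $d$, for example when each resource is reserved separately for many time slots.

## 6 Related Works

Tu et al. [1] introduced tenant-grained scheduling and the cap studied here. For one resource, CTS is bin packing with splittable items and cardinality constraints, proposed by Chung et al. [7]. Epstein and van Stee [8] analyzed an online algorithm for it, and Epstein, Levin and van Stee [9] gave approximation schemes. In that setting the competitive ratio is bounded by a constant for all $k$.

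Without a cap, Azar et al. [3] obtained the ratio $e$ for splittable vectors and $(1+\epsilon)e$ for indivisible vectors with entries $O(\epsilon^2/\log d)$. Azar, Cohen and Roytman [4] proved that $e$ is optimal as $d\to\infty$. For fixed $\epsilon$, cutting tenants to that size requires a cap of order $d\log d$. Theorem 14 lowers this to order $d$, which is necessary by Lemma 2.

For indivisible vectors, Azar et al. [6] proved polynomial lower bounds for online bin packing. Im et al. [5] proved the tight ratio $\Theta(\log d/\log\log d)$ for makespan on identical machines, and theirs is the closest lower bound to ours. It uses monochromatic cliques together with an encoding that goes back to Chekuri and Khanna [13]. We borrow this encoding and the hidden classes of Halldórsson and Szegedy [12]. The sparse graph and the argument with running maxima are what allow arbitrary shares and yield a bound linear in $k$.

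Our upper bounds owe their method to Batson, Spielman and Srivastava [10], who used barriers to remove a logarithmic factor from spectral sparsification. Cohen, Musco and Pachocki [11] used such barriers online for row sampling. There a row may be dropped or reweighted, whereas every tenant here must be served exactly once. Offline, a basic solution reproduces the final loads with at most $m+nd$ pieces, as in Lenstra, Shmoys and Tardos [16]. Theorems 12 and 13 give the online counterpart of this fact.

## 7 Conclusion

For divisible, permanent demands on identical servers, we determined the competitive ratio of scheduling with at most $k$ tenants per server, up to an absolute constant and for all $d$ and $k$. Partial isolation can be much harder online than either full isolation or none. A cap of order $d$ is necessary and sufficient to stay within a constant factor of fine-grained scheduling, apart from the additive term $m/k$. It remains open whether the exponent $1/3$ in Theorem 14 is optimal, and whether randomization can beat the bound of Theorem 13.
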